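# Reciprocity in Network Influence: The Linear Laws of Undirected and Time-Reversed Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Teng and Zhang showed that every influence profile is a signed mixture of breadth-first searches on directed layered graphs. Cascades on directed networks therefore obey no linear identity beyond normalization. We ask:

> *Which linear identities do cascades obey when the network is undirected?*

We determine all of them. They are spanned by three explicit families, which we call reciprocity, component and switching laws. We count the independent laws on $n$ nodes exactly. Their number is asymptotic to $(e^2-2e+\frac{19}{24})\,n!$, which is only a $\Theta((\ln 2)^n)$ fraction of the dimension of the space of profiles. For connected graphs, and cascades that reach every node, reciprocity alone suffices. Hence the average of the profiles of a strongly connected digraph and its reverse is a signed mixture of undirected graphs.

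The same method characterizes the linear statistics of forward cascades that can be recovered from reverse cascades on all digraphs. Among anonymous individual distance-based centralities, exactly the additive ones have an unbiased estimator, valid for all triggering models, from the distances in one reverse-reachable set. For $n\ge4$, closeness has no such estimator even when arbitrary root sets are allowed.

## 1 Introduction

An influence profile records, for each seed set, the probability of each cascade. It describes what can be observed about a diffusion process without access to the network beneath it. Chen, Teng and Zhang [4] proved that directed layered graphs form a basis of the space of profiles. They deduced that a Bayesian centrality, meaning one that respects mixtures, is determined by its values on digraphs.

Every graph in that basis is acyclic, whereas many social networks are symmetric. This paper studies the following question.

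> *What does the direction of the edges contribute to the space of influence profiles?*

### 1.1 Motivations

Classical centralities are often specified only on undirected graphs, and such a specification has several Bayesian extensions. For example, harmonic centrality can be extended through distances from a node or through distances to it. To find the full ambiguity, we need all linear identities that hold on undirected graphs.

One identity is evident: the time for $S$ to reach $T$ has the same distribution as the time for $T$ to reach $S$. One might expect many more. A layered graph and its reverse have the same underlying undirected graph, so forgetting directions halves the basis of [4].

A second motivation is algorithmic. The algorithm of [4] estimates forward centralities by sampling reverse cascades, and it assumes that the distance function is additive. It is natural to ask whether this assumption is forced. Both questions concern what survives when a cascade is run backwards.

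### 1.2 Our Contributions

**Time reversal.** A linear statistic of forward cascades can be recovered from reverse cascades, on all digraphs, exactly when it is a combination of two kinds of probabilities (Theorem 2.2). The first is that $S$ reaches $T$ at a given time. The second is that it does so by activating all remaining nodes one at a time, in a given order.

**Undirected networks.** We give a complete list of the linear laws of undirected graphs (Theorem 3.2) and count them (Theorem 3.5). Undirected graphs turn out to span all but an exponentially small fraction of the dimensions. The missing half is recovered by letting one node of an undirected layered graph be a dead end.

For connected graphs, the only laws are those suggested by time reversal (Theorem 3.3). Disconnected graphs obey further laws. Some are indexed by skew-symmetric matrices, and arise from a discrete form of the equation for infinitesimal rigid motions (Proposition 3.4).

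**Centrality.** Conformity on undirected graphs determines an anonymous Bayesian centrality up to $\Theta(n^3)$ parameters, out of exponentially many (Corollary 4.1). For anonymous individual distance-based centralities, additivity is necessary for unbiased estimation from the distances in one reverse-reachable set (Corollary 4.2).

Our results describe linear identities and signed mixtures. They do not describe the inequalities satisfied by nonnegative mixtures.

### 1.3 Related Work

Live-edge and triggering models are due to Kempe, Kleinberg and Tardos [10], and the Bayesian axiom to Chen and Teng [3]. The closest work is [4]. We use its framework, and its strategy of isolating an extremal coefficient. Signed triggering weights also appear in Chen's recent proof of the AD-$k$ conjecture [2].

The basic reciprocity identity is classical. It is the additive, or coalescing, duality of interacting particle systems [5, 7], and it underlies reverse-reachable sampling [1]. Jansen and Kurt [9] survey duality, including uniqueness of the dual process for a given duality function. We instead fix the two processes and classify all dual pairs of functionals of their trajectories.

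Undirectedness has been exploited for influence maximization [11, 12]. Hoffmann et al. [8] study when a mixture of two weighted graphs can be identified from cascades. We know of no earlier determination of the span of undirected graphs among influence profiles.

Two devices below are borrowed. Exchanging the roles of whole components is in the spirit of the switching lemma [6]. The three-index sign argument in Section A.7 is the standard proof that infinitesimal isometries of Euclidean space are affine.

## 2 Algebraic Characterization of Time Reversal

### 2.1 Profiles and Statistics

Fix a set $V$ of $n\ge2$ nodes. We write disjoint unions by juxtaposition, as in $SZ$.

A *cascade* from a nonempty seed set $S$ is a sequence $(S,D_1,\dots,D_m)$, $m\ge 0$, of disjoint nonempty subsets of $V$. The activation time $\tau(u)$ is $0$ on $S$, is $t$ on the layer $D_t$, and is $\infty$ on the remaining nodes, which are *missed*. Put $\tau(T)=\min_{u\in T}\tau(u)$ and $S_t=\{u:\tau(u)\le t\}$.

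An *influence profile* $P$ gives a distribution $P_S$ on the cascades from each $S$. As in the basis theorem of [4], all cascades are allowed. The set of profiles has dimension $M=2F_n-2^n$, where $F_n$ counts the ordered partitions of an $n$-set. The standard estimate for $F_n$ gives $M\sim n!/(\ln2)^{n+1}$.

A digraph $G$ has the deterministic profile $P^G$, in which $\tau(u)=d_G(S,u)$. Its reverse is $G^\top$. An undirected graph is regarded as a symmetric digraph. A *signed mixture* of graphs is a sum $\sum_G\lambda_GP^G$ with $\sum_G\lambda_G=1$. If all $\lambda_G\ge0$, it is a *live-edge model*.

A *statistic* is an affine function of the profile, that is, a sum over seed sets of expectations of functions of the cascade. We abbreviate $\Phi(P^G)$ to $\Phi(G)$. A centrality $\psi$ is *Bayesian* exactly when each coordinate $\psi_v$ is a statistic. We use the basis theorem in the following form.

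**Theorem 2.1 (Chen, Teng and Zhang [4]).** *A statistic that vanishes on every digraph is zero.*

### 2.2 Reversible Statistics

A statistic $\Psi$ is a *dual* of $\Phi$ if $\Phi(G)=\Psi(G^\top)$ for every digraph $G$. We call $\Phi$ *reversible* if it has a dual.

A *schedule* $\kappa$ on a nonempty set $N$ is one of the following:

- an integer $s$ with $1\le s<|N|$;
- an ordering $(x_1,\dots,x_s)$ of $N$, where $s=|N|$.

In both cases $s$ is its *length*. The reverse schedule $\bar\kappa$ is the same integer, or the reversed ordering. A cascade *follows* an ordering if $\tau(x_i)=i$ for all $i$. Every cascade follows an integer schedule.

For disjoint nonempty $S,T$, and a schedule $\kappa$ of length $s$ on $V\setminus ST$, define
$$a(S,T)=P_S[\tau(T)=\infty],\qquad b_\kappa(S,T)=P_S[\,s<\tau(T)<\infty\text{ and }\kappa\text{ is followed}\,].$$

On a digraph, $b_s(S,T)$ indicates that $s<d(S,T)<\infty$. For an ordering $x$, the statistic $b_x(S,T)$ indicates that some shortest path from $S$ to $T$ has interior $x$. Hence
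$$a(S,T)(G)=a(T,S)(G^\top),\qquad b_\kappa(S,T)(G)=b_{\bar\kappa}(T,S)(G^\top).\tag{1}$$

**Theorem 2.2 (Characterization of Time Reversal).** *The statistics $1$, $a(S,T)$ and $b_\kappa(S,T)$ form a basis of the space of reversible statistics. The dual is unique and is given by (1). If $\Phi$ is not reversible, there are two distributions on digraphs whose reversed graphs have the same profile, but which give different values of $\Phi$.*

Thus reverse cascades determine the distribution of each single snapshot $S_t$ of a forward cascade. Apart from the one-at-a-time events, they determine no further linear statistic.

The proof compares a cascade with its reverse on a graph in which one node $z$ lies between two layers. Seen from $S$, the node belongs to the later layer. Seen from $T$, it belongs to the earlier one. A reversible statistic must therefore give equal leading coefficients to two cascades that differ by moving $z$. Such moves erase all information about the intermediate layers, unless every layer is a singleton.

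## 3 Algebraic Characterization of Undirected Networks

A *law* is a statistic that vanishes on every undirected graph. Equivalently, it vanishes on every undirected live-edge model.

### 3.1 Three Families of Laws

**Reciprocity laws.** These are $a(S,T)-a(T,S)$ and $b_\kappa(S,T)-b_{\bar\kappa}(T,S)$.

**Component laws.** Let $c(u,C)$ be the probability that the cascade from $\{u\}$ activates exactly $C$. The laws are $c(u,C)-c(v,C)$ for $u,v\in C$.

**Switching laws.** Let $W\subsetneq V$, and let $\kappa$ be a schedule of length $s$ on $V\setminus W$. For an ordered partition $(S,T,Y)$ of $W$ into nonempty parts, put
$$e_\kappa(S,T,Y)=P_S[\,s<\tau(u)<\infty\ \text{for all }u\in T,\ \ \tau(Y)=\infty,\ \ \kappa\text{ is followed}\,].$$
Let $\mathcal K(W)$ be the space of real functions $g$ on such partitions that satisfy
$$g(SZ,T,U)-g(S,TZ,U)=-\big[g(SU,T,Z)-g(S,TU,Z)\big]\tag{2}$$
for every ordered partition $(S,T,Z,U)$ of $W$ into nonempty parts. For $g\in\mathcal K(W)$, the switching law is
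$$\Lambda_{\kappa,g}=\sum_{(S,T,Y)}g(S,T,Y)\,\big[e_\kappa(S,T,Y)-e_{\bar\kappa}(T,S,Y)\big].$$

**Proposition 3.1.** *All three families consist of laws.*

### 3.2 Completeness

A *near-layered graph* is built from disjoint nonempty blocks $S,D_1,\dots,D_s,T$, with $s\ge1$. Join all nodes that lie in equal or consecutive blocks. Then, optionally, choose one node of a block $D_j$ with $j\ge2$ and $|D_j|\ge2$, and delete its edges to the next block.

A *test graph* on $V$ is either a disjoint union of cliques, or the disjoint union of a near-layered graph and at most two cliques.

**Theorem 3.2 (Characterization of Undirected Networks).** *The reciprocity, component and switching laws span all laws. For a profile $P$, the following are equivalent:*

1. *$P$ satisfies the three families of laws;*
2. *$P$ is a signed mixture of undirected graphs;*
3. *$P$ is a signed mixture of test graphs.*

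A profile is *complete* if its cascades activate all of $V$ with probability one.

**Theorem 3.3 (Connected Networks).** *A complete profile is a signed mixture of connected undirected graphs if and only if it satisfies the reciprocity laws. In particular, $\frac12(P^G+P^{G^\top})$ is such a mixture for every strongly connected digraph $G$.*

### 3.3 Counting the Laws

We next solve equation (2). Let $\mathcal K^-(W)$ consist of the solutions with $g(S,T,Y)=-g(T,S,Y)$.

**Proposition 3.4.** *Let $w=|W|$. For $w\ge5$, the space $\mathcal K(W)$ is the direct sum of the following three spaces:*

1. *the functions supported on $|S|=|T|=1$;*
2. *the functions $h(Y)$, with $h$ supported on $1\le|Y|\le w-3$;*
3. *the functions $\sum_{y\in Y}\big(\sum_{u\in S}\omega_{uy}-\sum_{u\in T}\omega_{uy}\big)$, with $\omega$ skew-symmetric.*

*For $w=4$, the values with $|S|=1$ are arbitrary and determine the rest. For $w=3$ there is no constraint. The dimensions are as follows.*

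| | $w=2$ | $w=3$ | $w=4$ | $w\ge5$ |
|---|---|---|---|---|
| $k(w)=\dim\mathcal K(W)$ | 0 | 6 | 24 | $2^w+w^2-2w-2$ |
| $k^-(w)=\dim\mathcal K^-(W)$ | 0 | 3 | 12 | $w(w-1)$ |

Put $\alpha(w)=2^w-2+k(w)$ and $\beta(w)=2^{w-1}-1+k^-(w)$.

**Theorem 3.5 (Dimension).** *The affine hull of the undirected graphs has dimension $M-L$, where*
$$L=\frac{3^n+3}{2}+(n-4)2^{n-1}-\binom n2+\sum_{w=2}^{n-1}\binom nw\max(1,n-w-1)\,\beta(w)+\frac{n!}{2}\sum_{w=2}^{n-2}\frac{\alpha(w)}{w!}.$$
*In particular, $L\sim(e^2-2e+\frac{19}{24})\,n!$ and $L/M=\Theta((\ln2)^n)$.*

The formula gives these values.

| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $M$ | 2 | 18 | 134 | 1050 | 9302 |
| $L$ | 1 | 11 | 78 | 484 | 2845 |

## 4 Influence-Based Centrality

For a permutation-invariant function $f$ of the activation times, the individual distance-based centrality of [4] is $\psi[f]_v=\mathbb E_{\{v\}}f(\tau)$. A centrality is *anonymous* if it commutes with relabelings of $V$.

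### 4.1 Conformity on Undirected Graphs

Anonymous Bayesian centralities form a space of dimension at least $2^{n-1}$, since $f$ may take arbitrary values on the $2^{n-1}$ sequences of layer sizes. Undirected graphs fix almost all of this freedom.

**Corollary 4.1.** *Let $\psi$ be an anonymous Bayesian centrality. The anonymous Bayesian centralities that agree with $\psi$ on all undirected graphs form an affine space of dimension $\Theta(n^3)$. They all give the same value of $\psi(G)+\psi(G^\top)$ on each strongly connected digraph $G$.*

### 4.2 Estimation by Reverse Sampling

A *reverse estimator* draws a nonempty root set $T$ from a fixed distribution. It observes the distances $(d_G(u,T))_{u\in V}$ in a sampled live-edge graph $G$, and outputs a function of these data. We call it *unbiased* if it is unbiased for every triggering model on $V$. The algorithm of [4] averages such estimates, with $|T|=1$.

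**Corollary 4.2.** *Let $f$ be permutation-invariant. The identities below are required on cascades with a single seed.*

1. *$\psi[f]_v$ has an unbiased reverse estimator if and only if $f(\tau)=\sum_{t=0}^{n-1}h_t(|S_t|)$ for some functions $h_t$.*
2. *It has one with $|T|=1$ if and only if $f(\tau)=\sum_u\varphi(\tau(u))$ for some $\varphi$ with $\varphi(\infty)=0$.*

*For $n\ge4$, closeness, $f(\tau)=1/\sum_u\tau(u)$, has no unbiased reverse estimator.*

For correlated live-edge models the obstruction goes beyond bias. By Theorem 2.2, two such models can have different closeness values and identically distributed reverse cascades.

## 5 Future Work

The main remaining problem is to describe the convex hull of the undirected graphs inside the affine space found here. It would also be useful to know which laws survive when activation times are observed with noise, and how small the coefficients in Theorem 3.3 can be made.

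## Appendix A: Omitted Proofs

### A.1 Coordinates

Let $(S,D_1,\dots,D_s,T,Y)$ be an ordered partition of $V$, with $s\ge1$, in which only $Y$ may be empty. Write $D=(D_1,\dots,D_s)$, and $\bar D$ for its reverse. Define
$$q(S,D,T,Y)=P_S[\text{the first $s$ layers are }D,\text{ and the missed set is exactly }Y].$$
Its *type* is $(s,W)$, where $W=STY$. Its *level* is $(s,|W|)$, and levels are ordered lexicographically.

Let $\mathcal Q$ be the span of the $q$'s. Let $\mathcal R$ be the span of $1$ and the $a(S,T)$.

**Lemma A.1.** *The statistics $1$, $a(S,T)$ and $q(S,D,T,Y)$ form a basis of all statistics.*

*Proof.* Fix $S$. The indicator defining $q(S,D,T,Y)$ is the indicator of the cascade $(S,D,T)$, plus indicators of longer cascades. The indicator of "the missed set is $Y$" is likewise that of the shortest such cascade, plus longer ones. Every cascade from $S$ occurs exactly once as a leading term. So these indicators form a basis of the functions on cascades from $S$.

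By inclusion–exclusion, the missed-set indicators may be replaced by $1$ and the indicators of $\tau(T)=\infty$. The distributions $P_S$ vary independently, so the only redundancy between seed sets is the constant. ∎

Write $\Phi=\Phi_{\mathcal R}+\Phi_{\mathcal Q}$ accordingly. We use two facts.

- **(F1)** On digraphs, $\Phi_{\mathcal R}$ depends only on the transitive closure. Each $q$ vanishes on transitive digraphs, where cascades have at most one layer after the seeds.
- **(F2)** If $q(S,D,T,Y)$ has $s$ layers and is nonzero on $G$, then every node of $T$ is reachable from $S$ and has distance greater than $s$ from every node of $S$.

For a schedule $\kappa$ of length $s$ on $N$, let $\mathcal D(\kappa)$ be a set of ordered partitions of $N$ into $s$ nonempty blocks. It contains all of them if $\kappa$ is an integer, and only $(\{x_1\},\dots,\{x_s\})$ if $\kappa$ is an ordering. Put
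$$Q_\kappa(S,T,Y)=\sum_{D\in\mathcal D(\kappa)}q(S,D,T,Y).$$

Split the events defining $b_\kappa$ and $e_\kappa$ by their first $s$ layers and their missed set. This gives
$$b_\kappa(S,T)=Q_\kappa(S,T,\emptyset)+\sum_{\substack{T'Y=T\\T',Y\ne\emptyset}}Q_\kappa(S,T',Y)+\cdots,\qquad e_\kappa(S,T,Y)=Q_\kappa(S,T,Y)+\cdots.\tag{3}$$
The omitted terms are those whose first $s$ layers do not exhaust $N$. They have strictly higher level.

### A.2 Moves and Test Graphs

A *move* transfers one node of an ordered partition to an adjacent block, leaving all blocks nonempty.

**Lemma A.2.** *If $|N|>s$, any two ordered partitions of $N$ into $s$ nonempty blocks are linked by moves.*

*Proof.* Represent a partition by an ordering of $N$, cut into $s$ intervals. Any two cuttings of one ordering are linked by moves: push the dividers to the left, one at a time. Two orderings that differ by an adjacent transposition represent a common partition, because the $s-1\le|N|-2$ dividers can avoid the gap between the transposed nodes. Adjacent transpositions link all orderings. ∎

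Let $S,D_1,\dots,D_s,T$ be disjoint and nonempty. Let $D'$ either equal $D$, or arise from $D$ by one move to an earlier block. We call $(D,D')$ a *close pair*. Let $\ell(u)$ and $\ell'(u)$ be the block indices of $u$ in $D$ and $D'$. Both are $0$ on $S$ and $s+1$ on $T$.

Define a digraph $\vec H=\vec H(S,D,D',T)$ by putting an edge $u\to v$, for $u\ne v$, when $\ell(v)\le\ell'(u)+1$. Let $H=H(S,D,D',T)$ be the undirected graph of pairs joined in both directions. It is near-layered.

Each index is taken by some node with $\ell=\ell'$. Moreover, $\ell'$ increases by at most one along an edge. Hence, for $u\ne v$,
$$d_{\vec H}(u,v)=\max\{1,\ell(v)-\ell'(u)\},\qquad d_H(u,v)=\max\{d_{\vec H}(u,v),d_{\vec H}(v,u)\}.$$
Two further facts follow.

- **(F3)** All distances are at most $s+1$. In $\vec H$, the pairs at distance greater than $s$ are exactly those of $S\times T$. In $H$, they are these pairs and their reverses.
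- **(F4)** In $\vec H$ and in $H$, the cascade from $S$ is $(S,D,T)$. In $\vec H^\top$ and in $H$, the cascade from $T$ is $(T,\overline{D'},S)$.

### A.3 Proof of Theorem 2.2

The listed statistics are reversible by (1). To see that they are independent, take a nontrivial combination of the $b_\kappa(S,T)$, and a term of least level in it. By (3), the coefficient of that term is the coefficient of $q(S,D,T,\emptyset)$ for $D\in\mathcal D(\kappa)$. Now apply Lemma A.1. Duals are unique by Theorem 2.1.

Let $\Psi$ be a dual of $\Phi$. By (F1), $\Psi_{\mathcal R}$ is a dual of $\Phi_{\mathcal R}$. So we may assume $\Phi,\Psi\in\mathcal Q$, with coefficients $\gamma$ and $\gamma'$. Choose a type $(s,W)$ of least level on which $\gamma$ or $\gamma'$ is nonzero.

We subtract dual pairs from (1) so as to clear this type, while otherwise changing only higher levels. Repeating this finitely often shows that $\Phi$ lies in the span of the $b_\kappa(S,T)$.

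*Step 1: coefficients with $Y=\emptyset$.* Let $ST=W$, and let $(D,D')$ be a close pair on $V\setminus W$. Evaluate $\Phi$ on $\vec H(S,D,D',T)$.

By (F2), (F3) and minimality, a contributing term $q(S',\cdot,T',Y')$ has $s$ layers, with $S'\subseteq S$, $T'\subseteq T$ and $Y'=\emptyset$. Minimality of $|W|$ forces $S'=S$ and $T'=T$. The same reasoning applies to $\Psi$ on $\vec H^\top$. By (F4),
$$\gamma(S,D,T,\emptyset)=\gamma'(T,\overline{D'},S,\emptyset).$$

Comparing the close pairs $(D,D')$ and $(D',D')$ shows that $\gamma(S,\cdot,T,\emptyset)$ is invariant under moves. By Lemma A.2, it is constant on each $\mathcal D(\kappa)$. Subtract the corresponding multiples of the pairs $(b_\kappa(S,T),b_{\bar\kappa}(T,S))$. By (3), all coefficients of type $(s,W)$ with $Y=\emptyset$ now vanish, in both statistics.

*Step 2: coefficients with $Y\ne\emptyset$.* Let $STY=W$. Form $G$ from $\vec H(S,D,D,T)$ by adding the nodes of $Y$, each with an edge to every other node.

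In $G$, a contributing term has no seed in $Y$, and it misses exactly $Y$. As in Step 1, $\Phi(G)=\gamma(S,D,T,Y)$.

In $G^\top$, a contributing term $q(S',\cdot,T',Y')$ has a seed outside $Y$, so $Y'=\emptyset$. By (F2) and (F3), it has $S'\subseteq TY$ and $T'\subseteq S$. Minimality forces equality in both. Therefore
$$\gamma(S,D,T,Y)=\Psi(G^\top)=\gamma'(TY,\bar D,S,\emptyset)=0.$$
Exchanging $\Phi$ and $\Psi$ gives the same conclusion for $\gamma'$. The type is cleared.

Finally, suppose $\Phi$ is not reversible. Then the function $G\mapsto\Phi(G)$ lies outside the space of functions $G\mapsto\Psi(G^\top)$, which contains the constants. So some signed measure on digraphs annihilates that space but not $\Phi$. It has total mass zero, and its normalized positive and negative parts are the required distributions. ∎

### A.4 Proof of Proposition 3.1

Reciprocity follows from (1). On an undirected graph, $c(u,C)$ indicates that $C$ is a component, which gives the component laws.

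For the switching laws, fix an undirected graph $G$. Call an ordered partition $(S,T,Z,U)$ of $W$ *admissible* if:

- $S$ and $T$ are nonempty, while $Z$ and $U$ may be empty;
- each component meeting $W$ meets it only in $Z$, or only in $U$, or in both $S$ and $T$ and nowhere else;
- $d(S,T)>s$, and, if $\kappa$ is an ordering, it is the interior of a shortest path from $S$ to $T$.

Admissibility is unchanged by exchanging $Z$ and $U$.

We have $e_\kappa(S',T,U)(G)=1$ exactly when $S'=SZ$ for an admissible $(S,T,Z,U)$. This decomposition is unique, since $Z$ consists of the seeds whose components avoid $T$. Likewise, $e_{\bar\kappa}(T',S,U)(G)=1$ exactly when $T'=TZ$ for a unique admissible $(S,T,Z,U)$. Hence
$$\Lambda_{\kappa,g}(G)=\sum_{\text{admissible},\ U\ne\emptyset}\big[g(SZ,T,U)-g(S,TZ,U)\big].$$
The terms with $Z=\emptyset$ vanish. By (2), the others cancel in pairs when $Z$ and $U$ are exchanged. ∎

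### A.5 Laws of Reachability

On an undirected graph, a statistic in $\mathcal R$ is a function of the partition $\pi$ into components. The statistic $a(S,T)$ becomes the indicator $\sigma_{S,T}(\pi)$ that no block meets both $S$ and $T$.

Call a function of $\pi$ *block-additive* if it has the form $\sum_{B\in\pi}h(B)$. Constants are block-additive, and so is $\sigma_{S,T}$ when one side is a singleton. Call an unordered disjoint pair $\{S,T\}$ *large* if $|S|,|T|\ge2$.

**Lemma A.3.** *If $F=\sum_{\{S,T\}\text{ large}}\rho(S,T)\,\sigma_{S,T}$ is block-additive, then $\rho=0$.*

*Proof.* We use induction on $n$. For $n\le3$ there are no large pairs.

For $V=\{1,2,3,4\}$, block-additivity gives
$$0=F(1|2|3|4)-F(12|3|4)-F(1|2|34)+F(12|34)=\rho(13,24)+\rho(14,23).$$
By symmetry, all pairwise sums of the three coefficients vanish. So the coefficients vanish.

Let $n\ge5$. Restrict $F$ to partitions in which two given nodes $u,v$ share a block, and identify these nodes. The result is block-additive on $n-1$ nodes. By induction, the coefficient of every large pair in it is zero. As $u,v$ vary, this gives:

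- (i) $\rho(S,T)=0$ whenever $ST$ omits at least two nodes;
- (ii) $\rho(Auv,T)+\rho(Au,T)+\rho(Av,T)=0$ whenever $A,T,\{u,v\}$ are disjoint, $A\ne\emptyset$ and $|T|\ge2$.

If $n\ge6$, every large pair that omits at most one node has a side of size at least three. Then (i) and (ii) kill the pairs omitting one node, and (ii) kills those omitting none.

If $n=5$, apply (ii) to $\rho(123,45)$ in all three ways. This gives $\rho(12,45)=\rho(13,45)=\rho(23,45)$. So, on pairs of sizes $(2,2)$, exchanging a used node with the unused node preserves $\rho$. These exchanges link all such pairs. Hence they have a common coefficient $r$, and by (ii) the pairs of sizes $(3,2)$ have coefficient $-2r$.

Now restrict $F$ to partitions in which $\{5\}$ is a block. The case $n=4$ gives
$$0=\rho(12,34)+\rho(125,34)+\rho(12,345)=-3r.$$
So $\rho=0$. ∎

**Lemma A.4.** *The laws in $\mathcal R$ are spanned by the $a(S,T)-a(T,S)$ and the component laws. Their dimension is $\frac{3^n+3}{2}+(n-4)2^{n-1}-\binom n2$.*

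*Proof.* Modulo the first family, a statistic in $\mathcal R$ is a combination of large pairs and of statistics with a single seed. Modulo component laws, the latter part is $\sum_Ch(C)\,c(u_C,C)$, for fixed choices $u_C\in C$. Its value on $\pi$ is $\sum_{B\in\pi}h(B)$.

If the statistic is a law, Lemma A.3 removes the large pairs. So $\sum_{B\in\pi}h(B)=0$ for all $\pi$. Merging two blocks shows that $h(C)=\sum_{u\in C}h_u$, with $\sum_uh_u=0$. Modulo component laws, the statistic therefore equals
$$\sum_uh_u\sum_{C\ni u}c(u,C)=\sum_uh_u=0.$$

The same argument shows that block-additive functions form a space of dimension $(2^n-1)-(n-1)$. The number of large pairs is
$$\tfrac12(3^n-2^{n+1}+1)-n(2^{n-1}-1)+\tbinom n2.$$
Subtracting these two numbers from $\dim\mathcal R=3^n-2^{n+1}+2$ gives the formula. ∎

### A.6 Proofs of Theorems 3.2 and 3.3

Let $\Phi$ vanish on all test graphs. We show that it is a combination of the three families. Together with Proposition 3.1, this proves Theorem 3.2, because a point lies in an affine hull exactly when it satisfies all affine equations of that hull.

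By (F1), $\Phi_{\mathcal R}$ vanishes on disjoint unions of cliques, and hence on all undirected graphs. Lemma A.4 accounts for it. So we may assume $\Phi\in\mathcal Q$, with coefficients $\gamma$. Choose a type $(s,W)$ of least level on which $\gamma\ne0$. As in Section A.3, it suffices to clear this type while otherwise changing only higher levels.

Write $W=STR$, with $S,T\ne\emptyset$. Let $G$ consist of $H(S,D,D',T)$ together with at most two cliques that partition $R$.

Consider a term $q(S',\cdot,T',Y')$ that contributes on $G$. By (F2), $T'$ lies in $H$. By (F3) and minimality, the term has $s$ layers. Its seeds in $H$ lie in $S$ and $T'\subseteq T$, or the same holds with $S$ and $T$ exchanged. The set $Y'$ is a union of cliques.

Thus $S'T'Y'\subseteq W$, and minimality forces equality. In particular, each clique is either entirely seeded or entirely missed. By (F4),
$$\sum_{X}\Big[\gamma(SX,D,T,R\setminus X)+\gamma(TX,\overline{D'},S,R\setminus X)\Big]=0,\tag{4}$$
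where $X$ ranges over the unions of cliques, including the empty union.

*No clique.* Equation (4) reads $\gamma(S,D,T,\emptyset)=-\gamma(T,\overline{D'},S,\emptyset)$. By Lemma A.2, as before, $\gamma(S,D,T,\emptyset)$ has a constant value $\gamma_\kappa(S,T)$ on $\mathcal D(\kappa)$. Also $\gamma_\kappa(S,T)=-\gamma_{\bar\kappa}(T,S)$. Subtract the law
$$\tfrac12\sum_{\kappa}\sum_{ST=W}\gamma_\kappa(S,T)\big[b_\kappa(S,T)-b_{\bar\kappa}(T,S)\big],$$
where $\kappa$ ranges over the schedules of length $s$ on $V\setminus W$. By (3), the coefficients of type $(s,W)$ with $Y=\emptyset$ now vanish. We keep the name $\gamma$ for the new coefficients, which still satisfy (4).

*One clique $Y$.* The terms with $X=Y$ vanish, so $\gamma(S,D,T,Y)=-\gamma(T,\overline{D'},S,Y)$. Again $\gamma(S,D,T,Y)$ has a constant value $g_\kappa(S,T,Y)$ on $\mathcal D(\kappa)$, and
$$g_\kappa(S,T,Y)=-g_{\bar\kappa}(T,S,Y).\tag{5}$$

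*Two cliques $Z,U$.* Take $D'=D$. In (4), the terms with $X=ZU$ vanish, and those with $X=\emptyset$ cancel by (5). By (5) again, the four remaining terms give exactly equation (2) for $g_\kappa$. So $g_\kappa\in\mathcal K(W)$.

By (3) and (5), subtracting $\frac12\sum_\kappa\Lambda_{\kappa,g_\kappa}$ clears the type. This proves Theorem 3.2.

For Theorem 3.3, necessity follows from (1). For sufficiency, let $\Phi$ vanish on all connected undirected graphs. On complete profiles, every $a(S,T)$ vanishes, and so does every $q$ with $Y\ne\emptyset$. Discard these terms. Evaluation on the complete graph shows that the constant term is zero.

Now repeat only the no-clique step, discarding terms with $Y\ne\emptyset$ after each subtraction. That step uses only connected graphs. It expresses $\Phi$, on complete profiles, as a combination of reciprocity laws. Hence a complete profile satisfying those laws satisfies every affine equation of the connected undirected graphs.

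Finally, by (1), each reciprocity law takes opposite values on $G$ and $G^\top$. If $G$ is strongly connected, both profiles are complete, which gives the last assertion. ∎

### A.7 Proof of Proposition 3.4

Put $\delta(S,T;Z,U)=g(SZ,T,U)-g(S,TZ,U)$. Equation (2) says that $\delta$ is antisymmetric in $Z$ and $U$.

The first two listed families have $\delta=0$. The third has $\delta=2\sum_{z\in Z,\,u\in U}\omega_{zu}$. So all three solve (2). Their sum is direct, because $\delta$ determines $\omega$ and the first two families have disjoint supports.

Let $w\ge5$ and $g\in\mathcal K(W)$. Put $\epsilon_{ij}(S,T)=\delta(S,T;i,j)$ for distinct nodes $i,j$. For a third node $m$, and a partition of $W\setminus\{i,j,m\}$ into nonempty $S,T$, put
$$t_{ijm}=\epsilon_{ij}(Sm,T)-\epsilon_{ij}(S,Tm).$$
This is antisymmetric in its first two indices, by (2). It is symmetric in its first and third, being a mixed second difference of $g(\cdot,\cdot,j)$. Therefore
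$$t_{ijm}=-t_{jim}=-t_{mij}=t_{imj}=t_{jmi}=-t_{mji}=-t_{ijm},$$
so $t_{ijm}=0$.

Thus $\epsilon_{ij}$ is invariant under moves. Since $w-2\ge3$, Lemma A.2 shows that it is a constant $2\omega_{ij}$, and $\omega$ is skew-symmetric. Subtract the corresponding function of the third family, so that $\epsilon=0$.

By Lemma A.2, $g(S,T,j)$ now depends only on $j$. Hence $\delta(S,T;Z,j)=0$ for every $Z$, and (2) gives $\delta(S,T;j,Z)=0$. So $g(\cdot,\cdot,Y)$ is invariant under moves for every $Y$. It is therefore constant whenever $|Y|\le w-3$. Its remaining values belong to the first family.

The three summands have dimensions $w(w-1)$, $2^w-2-w-\binom w2$ and $\binom w2$. Their subspaces antisymmetric in $S,T$ have dimensions $\binom w2$, $0$ and $\binom w2$. This gives the last column of the table.

For $w=4$, the twelve values with $|S|=|T|=1$ do not occur in (2). Put
$$p(i,j)=g(W\setminus\{i,j\},i,j),\qquad p'(i,j)=g(i,W\setminus\{i,j\},j).$$
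For $W=\{i,j,u,v\}$, equation (2) reads
$$p(i,u)+p(i,v)=p'(j,u)+p'(j,v).$$
For each $i$, these equations prescribe the three pairwise sums of the three numbers $p(i,\cdot)$. So $p'$ is arbitrary and determines $p$, giving $k(4)=24$.

For antisymmetric $g$ we have $p'=-p$. There remain six equations in twelve unknowns, one for each pair $\{i,j\}$. A dependency with weights $\lambda_{ij}$ would satisfy $\lambda_{ij}+\lambda_{iu}=0$ for all distinct $i,j,u$, and so is zero. Including the six antisymmetric values with $|S|=|T|=1$ gives $k^-(4)=12$.

For $w=3$ there are six values and no equations. For $w=2$ there are no values. ∎

### A.8 Proof of Theorem 3.5

The number $L$ is the dimension of the space of laws. This space is the direct sum of its parts in $\mathcal R$ and $\mathcal Q$, by (F1). Lemma A.4 counts the first part.

For the second, fix $W$ with $2\le w\le n-1$, and choose one schedule from each class $\{\kappa,\bar\kappa\}$.

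- If $\kappa\ne\bar\kappa$, take the reciprocity laws for the $2^w-2$ ordered partitions $(S,T)$ of $W$. Also take $\Lambda_{\kappa,g}$ for $g$ in a basis of $\mathcal K(W)$. This gives $\alpha(w)$ laws.
- If $\kappa=\bar\kappa$, take one reciprocity law for each unordered partition. Also take $\Lambda_{\kappa,g}$ for $g$ in a basis of $\mathcal K^-(W)$. This gives $\beta(w)$ laws.

The space $\mathcal K(W)$ is closed under exchanging $S$ and $T$, so these laws generate the omitted members of the two families. By Section A.6, they span the laws in $\mathcal Q$.

They are also independent. In a vanishing combination, consider a type of least level. By (3), its coefficients with $Y=\emptyset$ force the weights of its reciprocity laws to vanish. Its coefficients with $Y\ne\emptyset$ then force the weights of its switching laws to vanish.

On $n-w$ nodes there are $\max(1,n-w-1)$ self-reverse schedules. If $n-w\ge2$, there are also $(n-w)!/2$ other classes. Summing over $W$ gives the formula.

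All terms except the last sum contribute $O(n3^n)$. Finally, $\alpha(2)=2$, $\alpha(3)=12$, $\alpha(4)=38$, and $\alpha(w)=2^{w+1}+w^2-2w-4$ for $w\ge5$. Therefore
$$\sum_{w\ge2}\frac{\alpha(w)}{w!}=2e^2-4e+\frac{19}{12}.\qquad∎$$

### A.9 Proof of Corollary 4.1

Fix a node $v$. An anonymous Bayesian centrality corresponds to a statistic $\psi_v$ that is invariant under permutations fixing $v$. The permitted differences are therefore the invariant laws. These are spanned by the group averages of the laws in Theorem 3.2, and each average depends only on the orbit of the law.

Reciprocity laws have $O(n^3)$ orbits. These are determined by $|S|$, $|T|$, the length of the schedule and the position of $v$. For an ordering, the length is fixed by $|S|$ and $|T|$. Component laws have $O(n)$ orbits.

The pairs $(W,\kappa)$ have $O(n^2)$ orbits. For each pair, Proposition 3.4 provides a spanning set of $\mathcal K(W)$ with $O(n)$ orbits. For $w\ge5$, take indicators of single partitions in the first family, indicators of single sets $Y$ in the second, and elementary skew matrices in the third. For $w\le4$, the dimension is bounded. This proves the upper bound.

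For the lower bound, take $1\le i<j$ and $1\le s<n-i-j$. The sums
$$\sum_{|S|=i,\ |T|=j}\big[b_s(S,T)-b_s(T,S)\big]$$
are $\Omega(n^3)$ invariant laws. They are independent by Theorem 2.2.

The last assertion follows from Theorem 3.3. ∎

### A.10 Proof of Corollary 4.2

Every digraph is a triggering model, and every triggering model is a live-edge model. The mean of a reverse estimator on $G$ is $\Psi(G^\top)$ for a statistic $\Psi$. Conversely, every statistic arises in this way, by choosing the root set uniformly and rescaling. So an unbiased reverse estimator exists exactly when $\psi[f]_v$ is reversible. Single roots suffice exactly when its dual involves only single seeds.

*Part 1.* Suppose $\psi[f]_v$ is reversible, and expand it in the basis of Theorem 2.2. The terms with a given seed set $S\ne\{v\}$ must sum to a constant, so they vanish by independence. This expresses $f$, on cascades from $\{v\}$, as a constant plus a combination of the indicators defining $a(\{v\},T)$ and $b_\kappa(\{v\},T)$.

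Average this identity over permutations fixing $v$. Summing over all orderings of a set of size $s$ gives the indicator of $s<\tau(T)<\infty$. So all terms become combinations of indicators $[T\cap S_t=\emptyset]$, averaged over the sets $T\subseteq V\setminus\{v\}$ of a given size. Each such average is a function of $|S_t|$.

Conversely, any function of $S_t$ is a combination of $1$ and the indicators $[T\cap S_t=\emptyset]$. Their expectations are reversible, since $d_G(v,T)=d_{G^\top}(T,v)$.

*Part 2.* Suppose the dual involves only single seeds. By uniqueness of the dual, (1) and independence, only singletons $T$ occur in the expansion. Averaging now gives a constant plus a combination of the counts $|\{u:\tau(u)=t\}|$.

The count for $t=\infty$ is $n$ minus the other counts. The constant can be absorbed into $\varphi(0)$, because there is exactly one seed. So $f$ is additive.

Conversely, for additive $f$, choose a uniform root $u$ and output $n\,\varphi(d_G(v,u))$, as in [4].

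*Closeness.* Consider four cascades from $\{v\}$ whose layer sizes after the seed are
$$(1,1),\qquad(2,n-3),\qquad(2),\qquad(1,n-2).$$
At every time, the first two have the same multiset of sizes $|S_t|$ as the last two. Part 1 would therefore force the two sums of $f$ to agree. For closeness and $n\ge4$, these sums are $1/(2n-4)$ and $1/(2n-3)$. ∎
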